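# A short proof of the Kagan–Nagaev theorem on the number of estimable moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kagan and Nagaev showed that, for a population satisfying Bernstein's moment condition, the first $(1-\delta)(\log n)/(2\log\log n)$ sample moments are uniformly consistent. They also showed that this fails with $1+\delta$ in place of $1-\delta$ when Bernstein's bound is asymptotically attained. We give a short, self-contained proof of their theorem from the Chebyshev and Cauchy–Schwarz inequalities. It needs no central limit theorem, third-moment estimate or lower bound on the variance.

*MSC:* primary 62F12; secondary 60E15

*Keywords:* Sample moments; Uniform consistency; Concentration function

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from a distribution $F$ on the real line that has moments of every order. Write

$$
\alpha_k=EX_1^k,\qquad a_{n,k}=\frac1n\sum_{i=1}^n X_i^k,\qquad l(n)=\frac{\log n}{2\log\log n}.
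$$

For fixed $k$, the error $a_{n,k}-\alpha_k$ tends to zero in probability. Kagan and Nagaev (2001) asked how many of these errors can be small at once. They considered the class $\mathcal B$ of distributions that satisfy Bernstein's condition

$$
|\alpha_k|\le k!\,H^k,\qquad k=1,2,\ldots, \tag{1}
$$

for some $H>0$. They proved that for $F\in\mathcal B$ the first $(1-\delta)l(n)$ errors are uniformly small with probability tending to one. If moreover

$$
|\alpha_k|=k!\,H^k(1+o(1)),\qquad k\to\infty, \tag{2}
$$

then the largest of the first $(1+\delta)l(n)$ errors tends to infinity in probability. Angeletti et al. (2011) later studied a related question for heavier-tailed populations, such as the lognormal. We know of no proof of the Kagan–Nagaev theorem other than the original one.

The first assertion follows from Chebyshev's inequality, and we keep Kagan and Nagaev's argument for it. The difficulty lies in the second, because a large variance does not by itself make an error large with probability close to one. The original proof passes to an even order $k$ and estimates the variance and the third absolute central moment of $X_1^k$. It then checks Lyapunov's condition by Stirling's formula and applies the central limit theorem for triangular arrays.

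We replace these steps with one observation. Under (2), a typical value of $X_1^k$ is negligible compared with $\alpha_k$ when $k$ is large. Hence, with probability close to one, each new observation moves the centered sum $\sum_i(X_i^k-\alpha_k)$ by at least $|\alpha_k|/2$. To turn this into a bound on the probability that the sum is near zero, we multiply one step by the resulting increment of a truncated linear function and take expectations.

This last device is due to Stein, who used it for the concentration inequality in his proof of the Berry–Esseen theorem; see Ho and Chen (1978), Chen and Shao (2001), and the account in Barbour and Chen (2014, Section 6). The usual form of that inequality involves a third moment, which the observation above makes unnecessary here. The few lines of Stein's argument that we need are written out in full.

## 2. Result

**Theorem 1** (Kagan and Nagaev, 2001). *Let $F\in\mathcal B$, and let $k_n$ and $K_n$ be sequences of positive integers.*

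(i) *If $k_n=(1-\delta)l(n)(1+o(1))$ with $0<\delta<1$, then for every $\varepsilon>0$*

$$
\lim_{n\to\infty}P\Big\{\max_{1\le j\le k_n}|a_{n,j}-\alpha_j|<\varepsilon\Big\}=1. \tag{3}
$$

(ii) *If $F$ also satisfies (2) and $K_n=(1+\delta)l(n)(1+o(1))$ with $\delta>0$, then for every $C>0$*

$$
\lim_{n\to\infty}P\Big\{\max_{1\le j\le K_n}|a_{n,j}-\alpha_j|>C\Big\}=1. \tag{4}
$$

The restriction $\delta<1$ in (i) only serves to make $k_n$ positive.

The proof also gives rates. The complements of the events in (3) and (4) have probabilities at most $n^{-\delta+o(1)}$ and $n^{-\min(\delta,1)/2+o(1)}$, respectively.

Conditions (1) and (2) enter only through the logarithmic size of the moments. The same proof therefore gives (3) and (4) whenever $\log|\alpha_k|\sim k\log k$ as $k\to\infty$. This covers every gamma distribution, although among these only the exponential distributions satisfy (2).

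**Proof of Theorem 1.** Since $(m/e)^m\le m!\le m^m$, we have $\log(m!\,H^m)\sim m\log m$ as $m\to\infty$. If $m\sim c\,l(n)$ with $c>0$, then $\log m\sim\log\log n$, and so $m\log m\sim(c/2)\log n$. Thus

$$
m!\,H^m=n^{c/2+o(1)}\qquad\text{whenever } m\sim c\,l(n). \tag{5}
$$

(i) Put $k=k_n$. By (1) and (5), $\alpha_{2k}\le n^{1-\delta+o(1)}$. For $j\le k$ we have $x^{2j}\le1+x^{2k}$, so $\operatorname{var}(a_{n,j})\le(1+\alpha_{2k})/n$. Chebyshev's inequality gives

$$
P\Big\{\max_{1\le j\le k}|a_{n,j}-\alpha_j|\ge\varepsilon\Big\}
\le\frac{k(1+\alpha_{2k})}{n\varepsilon^2}\le n^{-\delta+o(1)}\to0 .
$$

(ii) Put $k=K_n$ and

$$
Y_i=X_i^k-\alpha_k,\qquad S_m=Y_1+\cdots+Y_m,\qquad b=|\alpha_k|/2 .
$$

Since $S_n=n(a_{n,k}-\alpha_k)$, it is enough to show that $P\{|S_n|\le Cn\}\to0$. By (2) and (5),

$$
b=n^{(1+\delta)/2+o(1)},\qquad \sqrt{\alpha_{2k}}=n^{(1+\delta)/2+o(1)}. \tag{6}
$$

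As $k=o(\log n)$, it follows that $b^{1/k}\to\infty$. Also, $|X_1|^k\le b$ implies $|Y_1|\ge|\alpha_k|-b=b$. Hence

$$
p_n:=P\{|Y_1|\ge b\}\ge P\{|X_1|\le b^{1/k}\}\to1. \tag{7}
$$

Let $L=Cn+b$ and $f(s)=\max(-L,\min(s,L))$, and consider

$$
D=Y_{n+1}\big(f(S_n+Y_{n+1})-f(S_n)\big).
$$

Because $f$ is nondecreasing, $D\ge0$. If $|S_n|\le Cn$, then $f(s)=s$ on $[S_n-b,\,S_n+b]$. If in addition $|Y_{n+1}|\ge b$, the two factors of $D$ both have absolute value at least $b$, so $D\ge b^2$. Since $S_n$ and $Y_{n+1}$ are independent,

$$
ED\ge b^2p_n\,P\{|S_n|\le Cn\}. \tag{8}
$$

On the other hand, $E[Y_{n+1}f(S_n)]=0$ by independence, and $E[Y_if(S_{n+1})]$ is the same for all $i\le n+1$ by symmetry. Using $|f|\le L$, the Cauchy–Schwarz inequality and $ES_{n+1}^2\le(n+1)\alpha_{2k}$, we get

$$
ED=E[Y_{n+1}f(S_{n+1})]=\frac{E[S_{n+1}f(S_{n+1})]}{n+1}\le L\sqrt{\frac{\alpha_{2k}}{n}}. \tag{9}
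$$

Comparing (8) with (9), and then using (6) and (7), we obtain

$$
P\{|S_n|\le Cn\}\le\frac{(Cn+b)\sqrt{\alpha_{2k}}}{p_n\,b^2\sqrt n}
=n^{-\delta/2+o(1)}+n^{-1/2+o(1)}\to0 .
$$

This proves (4). $\square$

## References

Angeletti, F., Bertin, E., Abry, P., 2011. Critical moment definition and estimation, for finite size observation of log-exponential-power law random variables. arXiv:1103.5033.

Barbour, A.D., Chen, L.H.Y., 2014. Stein's (magic) method. arXiv:1411.1179.

Chen, L.H.Y., Shao, Q.-M., 2001. A non-uniform Berry–Esseen bound via Stein's method. Probab. Theory Related Fields 120, 236–254.

Ho, S.-T., Chen, L.H.Y., 1978. An $L_p$ bound for the remainder in a combinatorial central limit theorem. Ann. Probab. 6, 231–249.

Kagan, A., Nagaev, S., 2001. How many moments can be estimated from a large sample? Statist. Probab. Lett. 55, 99–105.
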